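\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\hx}{\hat x}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Balanced truncation for stochastic quadratic systems at large energy:\\ pathwise and long-time error bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

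\begin{document}
\maketitle

\begin{abstract}
We study balanced truncation (BT) for stochastic control systems with a dissipative linear part and a quadratic term that conserves energy, at least approximately below a prescribed level $E$. The usual algebraic Gramians of such systems can fail to exist when the forcing is large. We construct Gramians for which $E$ may be arbitrarily large, and we prove two a priori error bounds in terms of the sum of the truncated Hankel singular values. The first is an $L^2$-bound up to a stopping time whose distribution we control. Its constant is exponential in the energy. The second assumes bounded controls and additive Wiener noise acting on sufficiently many modes. It compares the laws of whole output trajectories and grows at most linearly with the time horizon. Under parabolic smoothing assumptions, the sum of the truncated singular values at order $r$ is $O(r^{-c\log\log r})$, uniformly in the discretization. The results apply to Galerkin discretizations of the Burgers equation and of the periodic two-dimensional Navier--Stokes equations with any positive viscosity. The first bound and the decay rate also cover no-slip boundary conditions.
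\end{abstract}

\section{Introduction}

Randomly forced fluid flows are modeled by stochastic partial differential equations with a quadratic nonlinearity. A spatial discretization turns them into stochastic differential equations of very high dimension. These must be solved for many noise samples, for many controls and over long time intervals. Model order reduction looks for a small system with nearly the same output.

Balanced truncation (BT) is attractive for this purpose because of its error bound. For linear systems, the output error is at most twice the sum of the neglected Hankel singular values (HSVs) times the norm of the input \cite{enns,glover}. Redmann \cite{R18} obtained a bound of this kind for stochastic bilinear systems and presented it as a step towards nonlinear stochastic equations. We treat the quadratic nonlinearity of fluid mechanics, without assuming that the forcing is small.

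\subsection{Setting}

We consider the system
\begin{subequations}\label{sys}
\begin{align}
dx&=\Big[Ax+F(x\otimes x)+Bu+\sum_{k=1}^m N_kx\,u_k\Big]dt+\sum_{i=1}^v H_ix(t-)\,dM_i+G\,dL,\quad x(0)=0,\label{state}\\
y&=Cx.
\end{align}
\end{subequations}
Here $A,N_k,H_i\in\R^{n\times n}$, $B\in\R^{n\times m}$, $G\in\R^{n\times w}$ and $C\in\R^{p\times n}$. The matrix $F\in\R^{n\times n^2}$ satisfies $F(a\otimes z)=F(z\otimes a)$. The pair $(M,L)$ is a square integrable L\'evy process in $\R^{v+w}$ with mean zero and identity covariance. The control is deterministic and belongs to $L^2_T=L^2(0,T)$ for every $T$. We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\|z\|_U^2=z^TUz$.

Throughout, we assume that there are a matrix $S\ge I$ and numbers $E\ge1$, $\gamma\ge 1$ with
\begin{align}
A+A^T+\sum_i H_i^TH_i+2BB^T+2\sum_k N_kN_k^T&\le-2S,\label{A1}\\
2z^TF(z\otimes z)&\le\|z\|_S^2&&\text{if }\|z\|^2\le E,\label{A2}\\
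2\|F(a\otimes z)\|_{S^{-1}}^2&\le\gamma\|a\|_S^2\|z\|^2&&\text{for all }a,z.\label{A3}
\end{align}
If $A+A^T+\sum_iH_i^TH_i<0$, then \eqref{A1} is achieved by rescaling time and the control. Condition \eqref{A3} only names the size of $F$. We call $F$ \emph{energy preserving} if $z^TF(z\otimes z)=0$ for all $z$. In that case \eqref{A2} holds for every $E$. We also assume that \eqref{state} has a global solution, which is automatic if $F$ is energy preserving for some inner product.

Let $u^0$ be obtained from $u$ by setting $u_k=0$ whenever $N_k=0$. The energy supplied to the system is measured by
\begin{equation}\label{J}
\cJ=\big(\|u\|_{L^2_T}^2+g^2T\big)\exp\big(\|u^0\|^2_{L^2_T}\big),\qquad g^2=2\|G\|_F^2 .
\end{equation}

Given Gramians $P,Q>0$, there are coordinates in which both equal $\diag(\sigma_1,\dots,\sigma_n)$. The numbers $\sigma_1\ge\dots\ge\sigma_n$ are the HSVs. Let $\Pi_k$ be the projection that keeps the first $k$ of these balanced coordinates. It is orthogonal for both $\|\cdot\|_{P^{-1}}$ and $\|\cdot\|_Q$. The reduced order model (ROM) is
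\begin{equation}\label{rom}
d\hx=\Pi_r\Big\{\Big[A\hx+F(\hx\otimes\hx)+Bu+\sum_k N_k\hx\,u_k\Big]dt+\sum_iH_i\hx(t-)\,dM_i+G\,dL\Big\},\quad y_r=C\hx,
\end{equation}
with $\hx(0)=0$. It is a system of the form \eqref{sys} on the $r$-dimensional range of $\Pi_r$. An oblique projection need not preserve energy. We therefore switch the ROM off, and set $y_r=0$, from the first time at which $\|\hx\|^2_{P^{-1}}>E$. We abbreviate
\[
\varsigma_r=\sigma_{r+1}+\dots+\sigma_n .
\]

\paragraph{Stochastic linear and bilinear case ($F=0$).}
With multiplicative noise, a bound in terms of $\varsigma_r$ fails for the standard Gramians. It holds for the so-called type II Gramians, which are defined by a matrix inequality \cite{BDR}. In \cite{R18}, this was extended to bilinear drift and arbitrary $L^2$ controls, at the cost of a factor $\exp(0.5\|u\|^2_{L^2_T})$. That proof estimates the sum and the difference of the full and the reduced state, a device also used for time-varying linear systems in \cite{SR}. Our Lemma~\ref{lem:linear} is a version of this argument with random coefficients.

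\paragraph{Nonlinear case ($F\neq0$).}
The bounds in \cite{BWSN,R23,R25} rely on global monotonicity or one-sided Lipschitz conditions, which are not available for the equations of fluid mechanics. For deterministic quadratic systems, Benner and Goyal \cite{BG} introduced the reachability equation
\begin{equation}\label{BG}
AP+PA^T+F(P\otimes P)F^T+\sum_kN_kPN_k^T+BB^T=0 .
\end{equation}
Redmann \cite{R26} recently proved an error bound for BT with Gramians of this type. It requires that they exist for the full and the reduced model. The underlying output estimate also requires an input dependent series to converge, which is verified there for small inputs or short horizons.

The existence of these Gramians is a real restriction. For the energy preserving system $\dot x_1=-x_1-x_2^2+bu_1$, $\dot x_2=-x_2+x_1x_2+bu_2$, the diagonal of \eqref{BG} reads
\[
2p_{11}=b^2+p_{22}^2,\qquad 2p_{22}=b^2+\tfrac12(p_{11}p_{22}+p_{12}^2).
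\]
There is no solution $P\ge0$ if $b^2\ge8$. Scaling $F$ down restores existence, but the Gramian then describes the response to small inputs.

\subsection{Outline of the paper and main results}

In Section~\ref{sec:energy} we replace \eqref{BG} by an iteration in which the Gramian saturates at the physical energy. Every iterate is a valid Gramian, however large $E$ is. The construction has two parameters $(\alpha,\varepsilon)$, and the choice $(0,\gamma)$ is always possible.

In Section~\ref{sec:L2} we observe that $x$ and $\hx$ solve one linear equation and its truncation. In this equation, $x+\hx$ plays the role that the unbounded control has in \cite{R18}. This gives the first result.

\begin{thm}\label{thm:A}
Assume \eqref{A1}--\eqref{A3}, and let $P,Q$ be Gramians as in Section~\ref{sec:energy} with $(\alpha,\varepsilon)=(0,\gamma)$. For all $r<n$, $T>0$, $u\in L^2_T$ and $0<\rho\le E$, there is a stopping time $\tau$ with $\PP(\tau\le T)\le2\cJ/\rho$ and
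\[
\Big(\EE\int_0^{T\wedge\tau}\|y-y_r\|^2dt\Big)^{1/2}\le2\varsigma_r\sqrt{\cJ}\,\exp\Big(9\gamma\rho+\frac\gamma2\|u^0\|_{L^2_T}^2\Big).
\]
If $N_k=0$, $H_i=0$ and $G=0$, then every control with $\|u\|^2_{L^2_T}<E$ satisfies
\[
\|y-y_r\|_{L^2_T}\le2(\sigma_{r+1}+\dots+\sigma_n)\,\|u\|_{L^2_T}\exp\big(9\gamma\|u\|_{L^2_T}^2\big).
\]
\end{thm}

Under persistent forcing, $\cJ$ grows with $T$, and so this bound is exponential in $T$. One cannot expect more from a pathwise comparison of chaotic flows. In Section~\ref{sec:law} we show that this growth disappears when the \emph{laws} of the outputs are compared, provided that the noise acts on enough directions. Let
\[
d_T(y,y_r)=\sup_\varphi|\EE\varphi(y)-\EE\varphi(y_r)|,
\]
where $\varphi$ ranges over the functions $L^2_T\to[0,1]$ with Lipschitz constant at most one.

\begin{thm}\label{thm:B}
Assume \eqref{A1}--\eqref{A3}. Let $N_k=0$, $H_i=0$, let $L$ be a Wiener process, and let $\chi>0$ satisfy $\|u(t)\|^2+g^2\le\chi$ for all $t$. Let $(\alpha,\varepsilon)$ be admissible in the sense of Definition~\ref{def:adm}, with $\varepsilon E\ge1$ and $\alpha\ge48\varepsilon\chi$. Let $P,Q$ be corresponding Gramians. Then, for all $r<n$ and $T>0$,
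\[
d_T(y,y_r)\le2\varsigma_r\,e^{12\varepsilon E}\sqrt{(1+T)E(44\gamma E+5\alpha)}+2(1+T)\,e^{-E/(16\chi)} .
\]
\end{thm}

Both bounds are useful only if the HSVs decay. In Section~\ref{sec:decay} we prove that they do for parabolic problems. Consider the Burgers equation or the periodic two-dimensional Navier--Stokes equations, with any positive viscosity, bounded controls and Wiener noise on sufficiently many modes. For $r\ge r_0$ we obtain
\[
d_T(y,y_r)\le(1+T)\,r^{-c\log\log r}.
\]
The constants $c,r_0$ and the number of forced modes do not depend on $n$, $r$ or $T$. A model of order $r$ therefore reproduces the law of the output process over time spans longer than any power of $r$.

\section{Energy estimates}\label{sec:energy}

Let $G^+$ be the pseudoinverse of $G$, so that $\Theta=GG^+$ is the orthogonal projection onto the directions forced by the additive noise.

\begin{defn}\label{def:adm}
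A pair $\alpha\ge0$, $\varepsilon>0$ is \emph{admissible} if $16\alpha(I-\Theta)\le S$ and
\begin{equation}\label{adm}
2z^TF(a\otimes z)\le\tfrac12\|z\|_S^2+\big(\tfrac\alpha2+\varepsilon\|a\|_S^2\big)\|z\|^2\qquad\text{for all }a,z.
\end{equation}
\end{defn}

By \eqref{A3}, the pair $(0,\gamma)$ is admissible. A pair $(\alpha,\gamma)$ is admissible if, for instance, the range of $G$ contains the eigenvectors of $S$ with eigenvalue below $16\alpha$. We fix an admissible pair with $\varepsilon E\ge1$.

\subsection{Reachability Gramian}

Fix $\theta\in(0,1]$ and set $\omega(t)=\exp(t+t^{\theta/2})$. We use two time-weighted Gramians of the linear part (compare \cite{SDM}),
\[
\cP(Z)=\int_0^\infty\omega(t)\,e^{At}Ze^{A^Tt}dt,\qquad
\cW(Z)=\int_0^\infty\frac{\omega(t)^2}{\omega'(t)}\,e^{At}Ze^{A^Tt}dt .
\]
They are finite because $\|e^{At}\|\le e^{-t}$. Since $\omega'\ge\omega$, we have $\cW(Z)\le\cP(Z)$ for $Z\geq0$. The first will control the state, and the second its dissipation. We also put $J=\theta^{-1/2}(-A)^{(1+\theta)/2}$.

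\begin{lem}\label{lem:weighted}
For $Z>0$ and $z,f\in\R^n$,
\[
2z^T\cP(Z)^{-1}(Az+f)\le\|f\|^2_{Z^{-1}}-\|z\|^2_{\cW(Z)^{-1}}.
\]
Moreover, $\cP(JUJ^T)\ge U$ for every $U\ge0$.
\end{lem}

\begin{proof}
We omit the argument $Z$. Integration by parts gives $A\cP+\cP A^T=-Z-\cP'$, where $\cP'=\int_0^\infty\omega'e^{At}Ze^{A^Tt}dt$. Put $a=\cP^{-1}z$ and $b=\cW^{-1}z$. The Cauchy--Schwarz inequality under the integral yields
\[
\|z\|^2_{\cW^{-1}}=b^T\cP a\le\|b\|_{\cW}\|a\|_{\cP'}=\|z\|_{\cW^{-1}}\|a\|_{\cP'} .
\]
Hence
\[
2z^T\cP^{-1}(Az+f)=2a^Tf-\|a\|_Z^2-\|a\|^2_{\cP'}\le\|f\|_{Z^{-1}}^2-\|z\|^2_{\cW^{-1}}.
\]
For the second claim we use $\Gamma(\frac{1+\theta}2)I=\sqrt\theta\int_0^\infty t^{(\theta-1)/2}e^{At}J\,dt$ and $\omega\ge e^t$. They give
\[
\Gamma\big(\tfrac{1+\theta}2\big)^2\,z^TUz\le\theta\int_0^\infty t^{\theta-1}e^{-t}dt\cdot z^T\cP(JUJ^T)z .
\]
Finally, $\theta\Gamma(\theta)\le1\le\Gamma(\frac{1+\theta}2)$.
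\end{proof}

For $P,W>0$, let $R=P\#W$ be their geometric mean, see Lemma~\ref{lem:mean}. Fix a matrix $0<Z_0\le e^{-n}I$, which only serves to ensure definiteness. Define
\begin{equation}\label{Psi}
\begin{split}
\Psi(P,W)={}&Z_0+2BB^T+2\sum_kN_kPN_k^T+4E\,F(R\otimes R)F^T\\
&+36\alpha(1+\alpha)(W+\Theta)+J\Big(\Theta+8v\sum_iH_iWH_i^T\Big)J^T .
\end{split}
\end{equation}

\begin{defn}
A matrix $P>0$ is a \emph{reachability Gramian} if there are $W>0$ and $Z\ge\Psi(P,W)$ with
\begin{equation}\label{sat}
P^{-1}=I+\cP(Z)^{-1},\qquad W^{-1}=S+\cW(Z)^{-1}.
\end{equation}
\end{defn}

The first line of \eqref{Psi} resembles the source terms of \eqref{BG}. The essential change is \eqref{sat}, which forces $P\le I$ and $W\le S^{-1}$.

\begin{prop}\label{prop:exist}
Let $(P_0,W_0)=(I,S^{-1})$, and define $(P_l,W_l)$ by \eqref{sat} with $Z=\Psi(P_{l-1},W_{l-1})$. Both sequences are nonincreasing, and every $P_l$ with $l\ge1$ is a reachability Gramian.
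\end{prop}

\begin{proof}
The maps $\Psi$, $\cP$, $\cW$ preserve the semidefinite order, and hence so does the iteration. Since $P_1\le P_0$ and $W_1\le W_0$, both sequences are nonincreasing. Therefore $\Psi(P_{l-1},W_{l-1})\ge\Psi(P_l,W_l)$.
\end{proof}

From now on, $P$ is a reachability Gramian, $X=P^{-1}$ and $D=W^{-1}$. Note that $D\ge X\ge I$ and $D\ge S$. The next lemma contains the properties of $P$ on which the error bounds rest.

\begin{lem}\label{lem:master}
We have $\tr(G^TXG)\le g^2$. Let $0\le\mu\le\alpha$, $z,a,\eta_k\in\R^n$, $u\in\R^m$, $\xi\in\R^{n^2}$ and
\[
f=Bu+\sum_kN_k\eta_k+F\xi+\tfrac\mu2z+\mu\Theta(2a-z).
\]
Then
\begin{equation}\label{master}
\begin{split}
2z^TX(Az+f)+\sum_i\|H_iz\|_X^2\le{}&\|u\|^2+\sum_k\|\eta_k\|_X^2+5\mu\|a\|^2-\tfrac34\|z\|_D^2\\
&+\big(2z^TF\xi-\|z\|_S^2\big)+\tfrac1{4E}\|\xi\|^2_{R^{-1}\otimes R^{-1}} .
\end{split}
\end{equation}
\end{lem}

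\begin{proof}
Write $X=I+Y$ with $Y=\cP(Z)^{-1}$. Lemma~\ref{lem:weighted} gives $\cP(Z)\ge\Theta+8v\sum_iH_iWH_i^T$. By Lemma~\ref{lem:CS}, we get $\|\Theta z\|_Y\le\|z\|$ and
\begin{equation}\label{HY}
\sum_i\|H_iz\|_Y^2\le\tfrac18\|z\|_D^2 .
\end{equation}
As $G=\Theta G$, this proves the bound on the trace.

Consider the summand $I$ of $X$. Admissibility gives
\[
\mu\|z\|^2+2\mu z^T\Theta(2a-z)\le\mu\|(I-\Theta)z\|^2+4\mu\|a\|^2\le\tfrac1{16}\|z\|_D^2+4\mu\|a\|^2 .
\]
Together with \eqref{A1}, we obtain
\begin{equation}\label{level0}
\begin{split}
2z^T(Az+f)+\sum_i\|H_iz\|^2\le{}&\tfrac12\|u\|^2+\tfrac12\sum_k\|\eta_k\|^2+4\mu\|a\|^2\\
&+\tfrac1{16}\|z\|_D^2+2z^TF\xi-2\|z\|_S^2 .
\end{split}
\end{equation}

Now consider the summand $Y$. By Lemma~\ref{lem:CS} and $Z\ge\Psi(P,W)$,
\[
\|f\|^2_{Z^{-1}}\le\tfrac12\|u\|^2+\tfrac12\sum_k\|\eta_k\|_X^2+\tfrac1{4E}\|\xi\|^2_{R^{-1}\otimes R^{-1}}+\frac{\min(1,\mu)}{36}\Big(\tfrac14\|z\|_D^2+\|2a-z\|^2\Big).
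\]
The last term is at most $\frac1{16}\|z\|_D^2+\mu\|a\|^2$. By Lemma~\ref{lem:weighted},
\[
2z^TY(Az+f)\le\|f\|^2_{Z^{-1}}-\|z\|_D^2+\|z\|_S^2.
\]
Adding this to \eqref{HY} and \eqref{level0} proves \eqref{master}.
\end{proof}

We obtain an energy estimate that holds for the full model and for all its truncations. For a path $z$, put
\[
\cE_z(t)=\|z(t)\|_X^2+\frac12\int_0^t\|z(s)\|_D^2\,ds,\qquad\tau_z=\inf\{t:\cE_z(t)>\rho\}.
\]

\begin{prop}\label{prop:energy}
Let $z=x$ or $z=\hx$. Up to the first time at which $\|z\|_X^2>E$,
\begin{equation}\label{energy}
d\|z\|_X^2\le\Big(\|u\|^2+g^2+\|u^0\|^2\|z\|_X^2-\tfrac12\|z\|_D^2\Big)dt+d\cM
\end{equation}
with a local martingale $\cM$. For $0<\rho\le E$, we have $\EE\,\cE_z(T\wedge\tau_z)\le\cJ$ and $\PP(\tau_z\le T)\le\cJ/\rho$. If $H_i=0$ and $L$ is a Wiener process, then $\cM$ is continuous and $d\langle\cM\rangle\le4g^2\|z\|_X^2dt$.
\end{prop}

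\begin{proof}
The coefficients are locally Lipschitz, so $z$ exists up to the stated time. We apply Lemma~\ref{lem:ito}. For $z=\hx$, the projection can be dropped from the upper bound, because $\hx^TX\Pi_r=\hx^TX$ and $\|\Pi_ra\|_X\le\|a\|_X$.

Now use \eqref{master} with $\mu=0$, $\eta_k=u_k^0z$ and $\xi=z\otimes z$. The bracket is nonpositive by \eqref{A2}. By Lemma~\ref{lem:mean},
\[
\|\xi\|^2_{R^{-1}\otimes R^{-1}}\le\|z\|_X^2\|z\|_D^2\le E\|z\|_D^2.
\]
This gives \eqref{energy}.

It follows that $\exp(-\int_0^t\|u^0\|^2ds)\,\cE_z(t)$ has drift at most $\|u\|^2+g^2$ up to $\tau_z$. Localization and Fatou's lemma give the bound on the mean, and Markov's inequality gives the bound on the probability. In the last case, $d\cM=2z^TXG\,dL$.
\end{proof}

Let $p_k$ be a unit eigenvector of $P$ with eigenvalue $\lambda_k$. Then $\langle x,p_k\rangle^2\le\lambda_k\|x\|_X^2$. Hence, with probability at least $1-\cJ/\rho$,
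\[
\sup_{t\le T}|\langle x(t),p_k\rangle|\le\sqrt{\rho\lambda_k}\qquad\text{for all }k .
\]
Small eigenvalues of $P$ thus identify directions that the nonlinear system hardly reaches.

\subsection{Observability Gramian}

Put $\tilde C=\left[\begin{smallmatrix}C\\ \alpha G^+\end{smallmatrix}\right]$.

\begin{defn}
A matrix $Q>0$ is an \emph{observability Gramian} if, for all $a,z,u$,
\begin{equation}\label{obs}
\begin{split}
2z^TQ\Big[(A-\alpha\Theta)z+F(a\otimes z)&+\sum_kN_kz\,u_k\Big]+\sum_i\|H_iz\|_Q^2\\
&\le\Big(\varepsilon\|a\|_D^2+\gamma\|u^0\|^2-\frac\alpha2\Big)\|z\|_Q^2-\|\tilde Cz\|^2 .
\end{split}
\end{equation}
\end{defn}

\begin{prop}\label{prop:Q}
\begin{enumerate}
\item[(a)] If $q>0$ and $\tilde C^T\tilde C\le qS$, then $Q=qI$ is an observability Gramian.
\item[(b)] Let $(\alpha,\varepsilon)=(0,\gamma)$ and $F_l=F(W^{1/2}e_l\otimes I)$, where $e_l$ are the unit vectors. Then every $Q>0$ with
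\begin{equation}\label{lyapQ}
A^TQ+QA+\sum_iH_i^TQH_i+\frac1\gamma\Big(\sum_kN_k^TQN_k+\sum_{l=1}^nF_l^TQF_l\Big)\le-C^TC
\end{equation}
is an observability Gramian.
\end{enumerate}
\end{prop}

\begin{proof}
(a) By \eqref{A1} and \eqref{adm}, the left side of \eqref{obs} for $Q=I$ is at most
\[
-\tfrac32\|z\|_S^2+\big(\alpha\|z\|^2-2\alpha\|\Theta z\|^2\big)+\big(\varepsilon\|a\|_S^2+\tfrac12\|u^0\|^2-\tfrac\alpha2\big)\|z\|^2 .
\]
The middle term is at most $\frac1{16}\|z\|_S^2$. Now multiply by $q$.

(b) We have $F(a\otimes z)=\sum_lc_lF_lz$ with $c=W^{-1/2}a$. Use
\[
2c_lz^TQF_lz\le\gamma c_l^2\|z\|_Q^2+\gamma^{-1}\|F_lz\|_Q^2,
\]
and the same inequality for $u_kN_k$.
\end{proof}

With (a), BT is the Galerkin projection onto the dominant eigenspace of $P$. Choice (b) takes the structure of the output into account. It treats the state in the quadratic term like white noise, as \cite{R18} does with the control. For $\alpha=0$, $B=0$, $G=0$ and an initial state $x_0$, inequality \eqref{obs} with $a=z=x(t)$ gives
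\[
\EE\int_0^T\exp\Big(-\int_0^t\varepsilon\|x\|_D^2+\gamma\|u^0\|^2ds\Big)\|y(t)\|^2dt\le x_0^TQx_0 .
\]
Thus $Q$ bounds a weighted observation energy.

\section{$L^2$-error bound for BT}\label{sec:L2}

Given two states $x,\hx$ and a control value $u$, we define
\begin{equation}\label{secant}
\cA=A-\alpha\Theta+F\big((x+\hx)\otimes I\big)+\sum_ku_kN_k,\qquad f=Bu+\alpha\Theta\hx-F(x\otimes\hx).
\end{equation}
The symmetry of $F$ gives
\begin{equation}\label{secant2}
\begin{aligned}
\cA x+f&=Ax+F(x\otimes x)+Bu+\textstyle\sum_kN_kx\,u_k+\alpha\Theta(\hx-x),\\
\cA\hx+f&=A\hx+F(\hx\otimes\hx)+Bu+\textstyle\sum_kN_k\hx\,u_k .
\end{aligned}
\end{equation}
For $\alpha=0$, the full and the reduced model therefore have the same affine drift. We can then remove the HSVs one at a time from a linear equation. No nonlinear model of intermediate order has to be controlled.

\begin{lem}\label{lem:incr}
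Let $\|x\|_X^2,\|\hx\|_X^2\le\rho\le E$, and put
\[
\delta=\|x\|_D^2+\|\hx\|_D^2,\qquad\beta=3\varepsilon\delta+\gamma\|u^0\|^2-\frac\alpha2,\qquad\phi=4\|u\|^2+5\gamma\rho\delta+5\alpha\rho .
\]
Then, for all $z\in\R^n$,
\begin{align}
2z^TQ\cA z+\sum_i\|H_iz\|_Q^2&\le\beta\|z\|_Q^2-\|\tilde Cz\|^2,\label{incrQ}\\
2z^TX(\cA z+2f)+\sum_i\|H_iz\|_X^2&\le\beta\|z\|_X^2+\phi .\label{incrX}
\end{align}
\end{lem}

\begin{proof}
Let $x_+=x+\hx$, so that $\|x_+\|_X^2\le4\rho$ and $\|x_+\|_D^2\le2\delta$. Then \eqref{incrQ} follows from \eqref{obs} with $a=x_+$.

For \eqref{incrX}, apply \eqref{master} with $2u$ in place of $u$ and with
\[
\mu=\alpha,\qquad a=\hx,\qquad\eta_k=u_k^0z,\qquad\xi=x_+\otimes z-2x\otimes\hx.
\]
The left side of \eqref{master} is then the left side of \eqref{incrX} plus $\alpha\|z\|_X^2$. By \eqref{adm} and \eqref{A3},
\[
2z^TF\xi-\|z\|_S^2\le\big(\tfrac\alpha2+2\varepsilon\delta\big)\|z\|^2+8\|F(x\otimes\hx)\|^2_{S^{-1}}\le\big(\tfrac\alpha2+2\varepsilon\delta\big)\|z\|_X^2+4\gamma\rho\delta .
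\]
By Lemma~\ref{lem:mean},
\begin{align*}
\tfrac1{4E}\|\xi\|^2_{R^{-1}\otimes R^{-1}}&\le\tfrac1{2E}\|x_+\|_X\|x_+\|_D\|z\|_X\|z\|_D+\tfrac2E\|x\|_X\|x\|_D\|\hx\|_X\|\hx\|_D\\
&\le\tfrac12\|z\|_D^2+\frac{\rho\delta}{E^2}\|z\|_X^2+\frac{\rho\delta}E .
\end{align*}
Since $\rho/E^2\le1/E\le\varepsilon$ and $1/E\le\gamma$, the claim follows.
\end{proof}

\begin{lem}\label{lem:linear}
Let $\tau$ be a stopping time. Let $\cA(t)$ and $f(t)$ be progressively measurable, bounded by a multiple of $1+\|u(t)\|$, and satisfy \eqref{incrQ}, \eqref{incrX} on $[0,\tau)$ with processes $\beta$ and $\phi\ge0$. Let $\psi$ be adapted and absolutely continuous, with $\psi'\ge\beta$ and $0\le\psi\le\bar\psi$ on $[0,\tau)$ for a constant $\bar\psi$. Let $z_k$ solve
\[
dz_k=\Pi_k\Big\{(\cA z_k+f)\,dt+\sum_iH_iz_k(t-)\,dM_i+G\,dL\Big\},\qquad z_k(0)=0,
\]
on $[0,\tau]$. Then
\[
\EE\int_0^{T\wedge\tau}\|\tilde C(z_n-z_r)\|^2dt\le\varsigma_r^2\,e^{\bar\psi}\;\EE\int_0^{T\wedge\tau}(\phi+4g^2)\,dt .
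\]
\end{lem}

\begin{proof}
Fix $k>r$ and consider the quadratic form
\[
V(a,b)=\|a-b\|_Q^2+\sigma_k^2\|a+b\|_X^2
\]
on $\R^n\times\R^n$. In balanced coordinates it equals $\sum_l\sigma_l(a_l-b_l)^2+\sigma_k^2\sigma_l^{-1}(a_l+b_l)^2$. The term with $l=k$ is $2\sigma_k(a_k^2+b_k^2)$, which has no mixed product. Therefore the projection $(a,b)\mapsto(\Pi_ka,\Pi_{k-1}b)$ is orthogonal for $V$.

The pair $(z_k,z_{k-1})$ lies in the range of this projection. In Lemma~\ref{lem:ito}, dropping the projection leaves the first order term unchanged and can only increase the second order term. With $z_\pm=z_k\pm z_{k-1}$, the drift of $V(z_k,z_{k-1})$ is thus at most
\begin{multline*}
2z_-^TQ\cA z_-+\sum_i\|H_iz_-\|_Q^2+\sigma_k^2\Big(2z_+^TX(\cA z_++2f)+\sum_i\|H_iz_+\|_X^2+4g^2\Big)\\
\le\beta V(z_k,z_{k-1})-\|\tilde Cz_-\|^2+\sigma_k^2(\phi+4g^2).
\end{multline*}
The process $e^{-\psi}V(z_k,z_{k-1})$ is nonnegative and starts at zero. Localization and monotone convergence give
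\[
\EE\int_0^{T\wedge\tau}e^{-\psi}\|\tilde C(z_k-z_{k-1})\|^2dt\le\sigma_k^2\,\EE\int_0^{T\wedge\tau}e^{-\psi}(\phi+4g^2)\,dt .
\]
Now use $e^{-\bar\psi}\le e^{-\psi}\le1$, take square roots, and apply the triangle inequality for $k=r+1,\dots,n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Let $\tau=\tau_x\wedge\tau_{\hx}$. The ROM is not switched off before $\tau$. Proposition~\ref{prop:energy} gives
\[
\PP(\tau\le T)\le\frac{2\cJ}\rho,\qquad\EE\int_0^{T\wedge\tau}\delta\,dt\le4\cJ .
\]
Also $\int_0^\tau\delta\,dt\le4\rho$ by the definition of $\tau$.

Define $\cA(t)$ and $f(t)$ by \eqref{secant} along $x(t)$ and $\hx(t)$. By \eqref{secant2} and uniqueness for linear equations, $z_n=x$ and $z_r=\hx$ on $[0,\tau]$. By Lemma~\ref{lem:incr}, we may apply Lemma~\ref{lem:linear} with $\psi=\int_0^t\beta\,ds$ and $\bar\psi=12\gamma\rho+\gamma\|u^0\|^2_{L^2_T}$. Since
\[
\EE\int_0^{T\wedge\tau}(\phi+4g^2)\,dt\le4\cJ+20\gamma\rho\cJ\le4\cJ e^{5\gamma\rho},
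\]
the first claim follows.

Without noise, $\tau_x$ and $\tau_{\hx}$ are deterministic. Proposition~\ref{prop:energy} then shows that both exceed $T$ if $\rho>\cJ$. Letting $\rho\downarrow\cJ=\|u\|^2_{L^2_T}$ proves the second claim.
\end{proof}

\section{Error bound in law over long horizons}\label{sec:law}

We steer the full model towards the ROM by the feedback $\alpha\Theta(\hx-x)$ in \eqref{secant2}. This damps the error, and Girsanov's theorem absorbs the feedback into the noise. The idea comes from the theory of determining modes \cite{FP,AOT} and from the ergodic theory of the Navier--Stokes equations \cite{EMS,GMR}. Related couplings are used for the long-time analysis of numerical schemes in \cite{GM}. The idea suits BT because the relative entropy of the change of measure is a squared $L^2$ output error, which is exactly what Lemma~\ref{lem:linear} estimates.

The assumptions of Theorem~\ref{thm:B} are in force in this section. We first need an energy that does not accumulate in time. With $\cR[f](t)=\max_{0\le s\le t}\int_s^tf$, put
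\[
\cE_z^*=\|z\|_X^2+\cR\big[\tfrac14\|z\|_D^2-\chi\big],\qquad\tau^*_z=\inf\{t:\cE^*_z(t)\ge E\}.
\]

\begin{lem}\label{lem:long}
For $z=x$ and $z=\hx$, we have $\PP(\tau_z^*\le T)\le(1+T)e^{-E/(16\chi)}$.
\end{lem}

\begin{proof}
Write $\cR$ for the second term of $\cE^*_z$. By \eqref{energy}, Lemma~\ref{lem:refl} and $D\ge X$, we have up to $\tau_z^*$
\[
d\cE_z^*\le\big(\chi1_{\{\cR=0\}}-\tfrac14\|z\|_X^2\big)dt+d\cM,\qquad d\langle\cM\rangle\le4\chi\|z\|_X^2dt .
\]
For $\lambda=1/(16\chi)$, the drift of $e^{\lambda\cE^*_z}$ is therefore at most
\[
\lambda e^{\lambda\cE_z^*}\big(\chi1_{\{\cR=0\}}-\tfrac18\|z\|_X^2\big).
\]
This is positive only if $\cR=0$ and $\|z\|_X^2\le8\chi$. In that case $\cE_z^*\le8\chi$, so the drift never exceeds $e^{1/2}/16\le1$. Hence $\EE e^{\lambda\cE_z^*(T\wedge\tau_z^*)}\le1+T$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
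We may assume $\chi\le E$, since otherwise the bound exceeds one. Let $\hx$ be the ROM, and let $\bar x$ solve
\[
d\bar x=\big[A\bar x+F(\bar x\otimes\bar x)+Bu\big]dt+G(dL+h\,dt),\qquad h=\alpha G^+(\hx-\bar x)1_{[0,\tau)},
\]
with $\bar x(0)=0$ and $\tau=\tau^*_{\bar x}\wedge\tau^*_{\hx}$. That is, we solve the equation with feedback until $\tau$ and without feedback afterwards.

\emph{Step 1: the coupled error.} Define $\cA$, $f$ and $\delta$ along $(\bar x,\hx)$, and take $\rho=E$ in Lemma~\ref{lem:incr}. By \eqref{secant2}, $z_n=\bar x$ and $z_r=\hx$ on $[0,\tau]$. The definition of $\tau$ gives
\[
\int_s^t\delta\le8E+8\chi(t-s),\qquad0\le s\le t\le\tau .
\]
Since $\beta=3\varepsilon\delta-\alpha/2$ and $\alpha\ge48\varepsilon\chi$, the process $\psi=\cR[\beta]$ takes values in $[0,24\varepsilon E]$. It satisfies $\psi'\ge\beta$ by Lemma~\ref{lem:refl}. Moreover,
\[
\int_0^{T\wedge\tau}(\phi+4g^2)\,dt\le4\chi T+40\gamma E(E+\chi T)+5\alpha ET\le(1+T)E(44\gamma E+5\alpha).
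\]
Lemma~\ref{lem:linear} now yields
\begin{equation}\label{Delta}
\EE\int_0^{T\wedge\tau}\|C\bar x-y_r\|^2+\|h\|^2\,dt\le\Delta^2:=\varsigma_r^2e^{24\varepsilon E}(1+T)E(44\gamma E+5\alpha).
\end{equation}

\emph{Step 2: change of measure.} The process $h$ is bounded. Hence
\[
d\tilde\PP=\exp\Big(-\int_0^Th^TdL-\frac12\int_0^T\|h\|^2dt\Big)d\PP
\]
is a probability measure, under which $L+\int h\,dt$ is a Wiener process on $[0,T]$. By uniqueness in law, $\bar x$ has under $\tilde\PP$ the law that $x$ has under $\PP$. The relative entropy of $\PP$ with respect to $\tilde\PP$ is $\frac12\EE\int_0^T\|h\|^2dt$. By Pinsker's inequality and \eqref{Delta}, the expectations of any $[0,1]$-valued random variable under the two measures differ by at most $\Delta/2$.

\emph{Step 3: conclusion.} Apply Lemma~\ref{lem:long} to $\hx$ under $\PP$ and to $\bar x$ under $\tilde\PP$. With Step 2, this gives
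\[
\PP(\tau\le T)\le2(1+T)e^{-E/(16\chi)}+\Delta/2.
\]
For $\varphi$ as in the definition of $d_T$, we split according to whether $\tau\le T$ and use \eqref{Delta}:
\[
|\EE\varphi(y)-\EE\varphi(y_r)|\le\frac\Delta2+\EE|\varphi(C\bar x)-\varphi(y_r)|\le\frac\Delta2+\PP(\tau\le T)+\Delta .
\]
This is the asserted bound.
\end{proof}

If the noise allows the choice $\varepsilon=1/E$, the factor $e^{12\varepsilon E}$ is an absolute constant. The bound then contains no exponentially growing factor at all. Alternatively, one can keep $(\alpha,\varepsilon)$ and the noise fixed and let $E$ grow slowly with $r$. We do this in Corollary~\ref{cor:rates}.

\section{Decay of the HSVs}\label{sec:decay}

For linear parabolic systems, the HSVs decay faster than any power \cite{opmeer}. For nonlinear maps, estimates of Kolmogorov widths are given in \cite{CD,ZFB}. We show that each step of the iteration in Proposition~\ref{prop:exist} gains a fixed algebraic rate.

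\subsection{A rate independent of the dimension}

\begin{ass}\label{ass}
There are $\kappa,c_0>0$ with the following properties. We have $A=-\nu S$, and the increasingly ordered eigenvalues of $S$ satisfy $s_k\ge k^\kappa/c_0$. The numbers $\nu,m,v,w,\alpha$ and the norms of
\[
S^{\frac{\theta-1}2}B,\qquad S^{\frac{\theta-1}2}N_k,\qquad S^{\frac{\theta-1}2}F\big(S^{-\frac14}\otimes S^{-\frac14}\big),\qquad S^\theta\Theta,\qquad S^\theta H_iS^{-\frac12}
\]
are at most $c_0$.
\end{ass}

Note that $\nu\ge1$ by \eqref{A1}. We write $\lambda_k(U)$ for the $k$th largest eigenvalue of $U\ge0$. Put
\[
[U]_a=\Big(\sum_k\lambda_k(U)^{1/a}\Big)^a\quad(a>0),\qquad[U]_0=\|U\|,\qquad a_0=\frac{\kappa\theta}8 .
\]
Then $\lambda_k(U)\le k^{-a}[U]_a$. In the next two results, all constants depend only on $\theta,\kappa,c_0$, and the value of $K$ may change from line to line.

\begin{lem}\label{lem:smooth}
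Let Assumption~\ref{ass} hold. Let $Z\ge0$, $\tilde Z=S^{(\theta-1)/2}ZS^{(\theta-1)/2}$ and $a\ge0$. Then
\[
[\cP(Z)]_{a+a_0}+[S^{1/2}\cW(Z)S^{1/2}]_{a+a_0}\le e^{K(1+a)^2}[\tilde Z]_a .
\]
\end{lem}

\begin{proof}
Let $\Lambda=\nu S-\frac34I\ge\frac14S$. Both matrices have the form $S^{-\theta/8}US^{-\theta/8}$ with
\[
U=\int_0^\infty\tilde\omega(t)\,S^be^{-\Lambda t}\tilde Ze^{-\Lambda t}S^b\,dt .
\]
For the first matrix, $b=\frac12-\frac{3\theta}8$ and $\tilde\omega=\omega e^{-3t/2}\le Ke^{-t/4}$. For the second, $b=1-\frac{3\theta}8$ and $\tilde\omega=e^{-3t/2}\omega^2/\omega'\le Kt^{1-\theta/2}e^{-t/4}$. In both cases $\tilde\omega\le Kt^{2b-1}\min(t,1/t)^{\theta/4}$, and so
\begin{equation}\label{dyadic}
\int_{2^j}^{2^{j+1}}\tilde\omega\,dt\le K2^{2jb}\,2^{-\theta|j|/4},\qquad j\in\mathbb Z .
\end{equation}
For $t\in[2^j,2^{j+1}]$, Taylor expansion at the right endpoint gives
\[
S^be^{-\Lambda t}=\sum_{l\ge0}(2-2^{-j}t)^l\,T_{jl},\qquad T_{jl}=\frac1{l!}S^b(2^j\Lambda)^le^{-2^{j+1}\Lambda}.
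\]
From $\mu^l/l!\le(4/5)^le^{5\mu/4}$ for $\mu\ge0$, and from $S\le4\Lambda$, we get $\|T_{jl}\|\le K(4/5)^l2^{-jb}$. Since $0\le2-2^{-j}t\le1$, the Cauchy--Schwarz inequality gives
\[
S^be^{-\Lambda t}\tilde Ze^{-\Lambda t}S^b\le5\sum_l(5/4)^lT_{jl}\tilde ZT_{jl}.
\]
With \eqref{dyadic}, we conclude that $U\le\sum_{j,l}\hat T_{jl}\tilde Z\hat T_{jl}$, where $\hat T_{jl}$ is a multiple of $T_{jl}$ and
\[
\|\hat T_{jl}\|^2\le K2^{-\theta|j|/4}(4/5)^l.
\]
Lemma~\ref{lem:schatten} yields
\[
[U]_a\le\Big(\sum_{j,l}\|\hat T_{jl}\|^{2/(1+a)}\Big)^{1+a}[\tilde Z]_a\le\big(K(1+a)^2\big)^{1+a}[\tilde Z]_a .
\]
Finally, $[S^{-\theta/8}US^{-\theta/8}]_{a+a_0}\le[S^{-\theta/4}]_{a_0}[U]_a$, and $[S^{-\theta/4}]_{a_0}=(\sum_ks_k^{-2/\kappa})^{a_0}\le K$.
\end{proof}

\begin{thm}\label{thm:decay}
Under Assumption~\ref{ass}, there are $K_1,c_1,r_0>0$ such that the iterates of Proposition~\ref{prop:exist} satisfy
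\begin{equation}\label{decay}
\lambda_k(P_l)\le(K_1E)^{2^l}k^{-a_0l}\qquad\text{for all }k,l.
\end{equation}
If $P=P_l$ with $l\ge\max(1,\log_2\log n)$ and if $Q\le qI$, then
\[
\varsigma_r\le\sqrt q\;r^{-c_1\log\log r}\qquad\text{whenever }r\ge r_0\text{ and }E\le e^{\sqrt{\log r}} .
\]
\end{thm}

\begin{proof}
Let $\tilde W_l=S^{1/2}W_lS^{1/2}$, $a=la_0$ and $d_l=\max(1,[P_l]_a,[\tilde W_l]_a)$. Then $d_0=1$. We estimate the summands of $\tilde Z$ for $Z=\Psi(P_l,W_l)$ in $[\cdot]_a$.
\begin{itemize}
\item The term from $Z_0$ contributes at most $n^ae^{-n}\le(1+a)^a$.
\item The terms from $BB^T$ and $\Theta$ have bounded norm and bounded rank, and contribute at most $K^{1+a}$. Here we use that $S^{(\theta-1)/2}J$ is a bounded multiple of $S^\theta$.
\item The terms that are linear in $P_l$ or $W_l$ contribute at most $Kd_l$.
\item The quadratic term contributes at most $KE[\tilde R]_a^2$, where $\tilde R=S^{1/4}(P_l\#W_l)S^{1/4}$. By Lemma~\ref{lem:mean}, this is at most $KEd_l^2$.
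\end{itemize}
Hence $[\tilde Z]_a\le e^{K(1+a)^2}Ed_l^2$. Since $P_{l+1}\le\cP(Z)$ and $W_{l+1}\le\cW(Z)$, Lemma~\ref{lem:smooth} gives
\[
d_{l+1}\le e^{K(1+l)^2}Ed_l^2.
\]
Therefore $2^{-l}\log d_l\le\sum_{i\ge0}2^{-i-1}\big(K(1+i)^2+\log E\big)$, which proves \eqref{decay}.

Now let $r<n$ and $i=\lfloor\frac14\log_2\log r\rfloor\le l$. For large $r$, we have $(K_1E)^{2^i}\le r$ and $a_0i\ge4$. As $P\le P_i$, we get $\sigma_k^2\le q\lambda_k(P_i)\le qrk^{-a_0i}$. Summation over $k>r$ gives $\varsigma_r\le\sqrt q\,r^{(3-a_0i)/2}$.
\end{proof}

Because $E$ may grow with $r$, we can remove both the stopping time and the restriction on the control energy from Theorem~\ref{thm:A} in the following case.

\begin{cor}\label{cor:rates}
Let Assumption~\ref{ass} hold. Let $F$ be energy preserving, $N_k=0$, $H_i=0$, and let $L$ be a Wiener process. Let $(\alpha,\varepsilon)$ be admissible, $\tilde C^T\tilde C\le qS$, and
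\[
\eta_r=r^{-c_1\log\log r},\qquad E=\frac{\log(1/\eta_r)}{24\varepsilon}.
\]
Choose $P$ as in Theorem~\ref{thm:decay} and any observability Gramian $Q\le qI$. There are $c,r_1>0$, independent of $n$, $T$ and $u$, such that the following holds for $r_1\le r<n$.
\begin{enumerate}
\item[(a)] If $(\alpha,\varepsilon)=(0,\gamma)$, then for all $T>0$ and all $u\in L^2_T$,
\[
\big(\EE\|y-y_r\|^2_{L^2_T}\big)^{1/2}\le r^{-c\log\log r}\exp\Big(\tfrac12\|u\|^2_{L^2_T}+\tfrac12g^2T\Big).
\]
\item[(b)] If $\chi>0$ and $\alpha\ge48\varepsilon\chi$, then for all $T>0$ and all $u$ with $\|u(t)\|^2+g^2\le\chi$,
\[
d_T(y,y_r)\le(1+T)\,r^{-c\log\log r}.
\]
\end{enumerate}
The constants depend only on $\theta,\kappa,c_0,\gamma,\varepsilon,q,g$ and, in (b), on $\chi$.
\end{cor}

\begin{proof}
For large $r$ we have $\max(1,1/\varepsilon)\le E\le e^{\sqrt{\log r}}$, and so $\varsigma_r\le\sqrt q\,\eta_r$. Part (b) follows from Theorem~\ref{thm:B}, because $e^{12\varepsilon E}=\eta_r^{-1/2}$ and $e^{-E/(16\chi)}$ is a fixed positive power of $\eta_r$.

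For (a), Theorem~\ref{thm:A} with $\rho=E$ gives
\[
\EE\big[\|y-y_r\|^2_{L^2_T}1_{\{\tau>T\}}\big]\le4q\eta_r\cJ.
\]
Let $\lambda=1/(8+8g^2)$ and $z\in\{x,\hx\}$. As long as \eqref{energy} is valid, we have $\cE_z\le\cJ+\cM$ and $\langle\cM\rangle\le8g^2\cE_z$. Hence $\frac12\cE_z\le\cJ+\cM-\frac\lambda2\langle\cM\rangle$. The exponential martingale inequality gives
\begin{equation}\label{tail}
\PP(\sup\cE_z\ge\varrho)\le e^{\lambda\cJ-\lambda\varrho/2}\qquad\text{for all }\varrho>0,
\end{equation}
where the supremum is over $t\le T$ up to the first time at which $\|z\|_X^2>E$. In particular, $\PP(\tau\le T)\le2e^{\lambda\cJ-\lambda E/2}$.

Since $F$ is energy preserving, \eqref{energy} holds for $x$ at all times with $(I,S)$ in place of $(X,D)$. The same is then true of \eqref{tail}. From $C^TC\le qS\le qD$ we obtain
\[
\EE\|y\|^4_{L^2_T}+\EE\|y_r\|^4_{L^2_T}\le Ke^{\lambda\cJ},
\]
with $K$ depending on $q$ and $g$. By the Cauchy--Schwarz inequality,
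\[
\EE\big[\|y-y_r\|^2_{L^2_T}1_{\{\tau\le T\}}\big]\le Ke^{\lambda\cJ}e^{-\lambda E/4}.
\]
Both contributions are at most a constant times $e^{\cJ}$ times a fixed positive power of $\eta_r$. This proves (a).
\end{proof}

\subsection{Burgers and Navier--Stokes equations}

We consider the following equations with an arbitrary positive viscosity and the forcing $\sum_kb_ku_k\,dt+\sum_lg_l\,dL_l$. The index $s$ fixes the inner product, as explained below.
\begin{enumerate}
\item[(i)] The Burgers equation on $(0,1)$ with Dirichlet conditions and $b_k\in L^2$, discretized in any finite dimensional subspace of $H^1_0$. We take $s=0$, $\theta=\frac14$, $\kappa=2$.
\item[(ii)] The Navier--Stokes equations for mean-free fields on the two-dimensional torus with $b_k\in H^{1/4}$, discretized by Fourier modes. We take $s=1$, $\theta=\frac14$, $\kappa=1$.
\item[(iii)] The Navier--Stokes equations on a smooth bounded planar domain with no-slip conditions and $b_k\in L^2$, discretized by Stokes eigenfunctions. We take $s=\theta\in(0,\frac14]$, $\kappa=1$.
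\end{enumerate}
In each case we use the Galerkin method. We assume that the fixed profiles $g_l$ lie in the Galerkin space and that the output operator is bounded on $L^2$. The output may be the whole velocity field, and the $b_k$ may be discontinuous.

Let $S$ be the discrete Laplace or Stokes operator, divided by the lowest eigenvalue of the continuous one. Put $|z|_a=\|S^{a/2}z\|_{L^2}$. We use coordinates that are orthonormal for $|\cdot|_s$, so that $\|z\|_{S^a}=|z|_{s+a}$. We rescale time so that $A=-2S$, and the control so that $|Bu|_0\le\|u\|$. Then $BB^T\le S$, and \eqref{A1} holds. Neither rescaling depends on $n$ or $s$.

\begin{prop}\label{prop:ex}
In cases (i) and (ii), $F$ is energy preserving, and \eqref{adm} holds for every $\varepsilon>0$ once $\alpha\ge K\varepsilon^{-2}$. In case (iii), for each $E$ there is an $s$ such that \eqref{A2} holds. In all cases, \eqref{A3} and, for fixed $\alpha$, Assumption~\ref{ass} hold. For sufficiently large $\gamma$, equality in \eqref{lyapQ} has a solution with $0\le Q\le qI$. None of the constants depends on $n$, and in (i) and (ii) none depends on $E$.
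\end{prop}

\begin{proof}
We use standard properties of the Stokes operator \cite{CF}. The bound $\|z\|_{H^a}\le K|z|_a$ holds for all real $a$ in (ii). By interpolation, it holds for $0\le a\le1$ for the extension by zero in (i) and (iii), and for $0\le a\le2$ on the domain in (iii). The eigenvalue growth follows from the min-max principle and the known lower bounds for the continuous operators. The conditions on $B$ and $\Theta$ are immediate.

\emph{Bounds on $F$.} For $\varphi$ in the Galerkin space, $\langle F(a\otimes z),\varphi\rangle_{L^2}$ is a fixed multiple of $\int(az^T+za^T):\nabla\varphi$. Multiplication is continuous from $H^{s+1}\times H^s$ to $H^s$, since $s+1$ exceeds half the space dimension. Therefore $|F(a\otimes z)|_{s-1}\le K|a|_{s+1}|z|_s$, which is \eqref{A3}.

Let $\mathfrak m(\xi)=(1+|\xi|)^{-2s-1}$. For a scalar function $\psi$, the bilinear form $(a,z)\mapsto\int az\psi$ on $H^{s+1/2}$ has squared Hilbert--Schmidt norm at most $K\int|\hat\psi|^2\,(\mathfrak m*\mathfrak m)\,d\xi$, with a sum on the torus. In the three cases, $\mathfrak m*\mathfrak m$ is bounded by a multiple of
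\[
\frac{\log(2+|\xi|)}{1+|\xi|},\qquad(1+|\xi|)^{-3},\qquad(1+|\xi|)^{-4s},
\]
respectively. Each of these is at most $K(1+|\xi|)^{-2(s+\theta)}$. For a basis $(a_i)$ that is orthonormal for $|\cdot|_{s+1/2}$, we get
\[
\sum_{i,j}\langle F(a_i\otimes a_j),\varphi\rangle_{L^2}^2\le K\|\nabla\varphi\|^2_{H^{-s-\theta}}\le K|\varphi|^2_{1-s-\theta}.
\]
By duality, this is the condition on $F$ in Assumption~\ref{ass}.

\emph{Cases (i) and (ii).} The nonlinearity conserves the energy in (i) and the enstrophy in (ii). Thus $F$ is energy preserving, and polarization gives $2z^TF(a\otimes z)=-a^TF(z\otimes z)$. In both cases,
\[
\|F(z\otimes z)\|_{S^{-1}}\le K\|z\|_{L^\infty}\|z\|\le K\|z\|_S^{1/2}\|z\|^{3/2}.
\]
Young's inequality yields $2z^TF(a\otimes z)\le\frac12\|z\|_S^2+K\|a\|_S^{4/3}\|z\|^2$. A second application gives \eqref{adm} for $\alpha\ge K\varepsilon^{-2}$.

\emph{Case (iii).} We use analytic interpolation, in the spirit of \cite{RW}. Extend $\mathfrak b(z,a,\varphi)=\int(z\cdot\nabla a)\cdot\varphi$ complex linearly and put
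\[
\Phi(\zeta)=\mathfrak b\big(z,S^{(s-\zeta)/2}z,S^{(s+\zeta)/2}z\big).
\]
This function is entire and bounded on vertical strips. It is odd, because $\mathfrak b$ is antisymmetric in its last two arguments. On $\operatorname{Re}\zeta=\frac12$, H\"older's inequality and $H^{1/2}\subset L^4$ give $|\Phi(\zeta)|\le K|z|_0|z|^2_{s+1}$, with $K$ independent of $s$. The maximum principle for $\Phi(\zeta)/\zeta$ on the strip $|\operatorname{Re}\zeta|\le\frac12$ yields
\[
|\Phi(s)|\le2Ks\|z\|\|z\|_S^2.
\]
Since $z^TF(z\otimes z)$ is a fixed multiple of $\Phi(s)$, condition \eqref{A2} holds if $s\sqrt E$ is small.

\emph{The equation for $Q$.} Let $\|z\|_{Q_0}=|z|_{-1}$, so that $Q_0\le I$ and $2z^TQ_0Az=-4|z|_0^2$. We have $W\le S^{-1}$ and $\|a\|_{L^\infty}\le K\|a\|_S$. Hence the functions $w_l=W^{1/2}e_l$ satisfy $\sum_l|w_l|^2\le K$ pointwise, and $\sum_l\|F_lz\|^2_{Q_0}\le K|z|_0^2$. For $\gamma\ge K$ and large $q$, the matrix $qQ_0$ thus satisfies \eqref{lyapQ} strictly. By the comparison principle for generalized Lyapunov equations \cite{damm}, the equality has a solution with $0\le Q\le qQ_0$.
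\end{proof}

If this solution is singular, adding a small multiple of $Q_0$ gives an observability Gramian. The condition $16\alpha(I-\Theta)\le S$ holds in (i) if the $g_l$ span a linear finite element space whose mesh size is a small multiple of $\alpha^{-1/2}$. It holds in (ii) if they span the modes with $s_k<16\alpha$. Only the total intensity of the noise enters $\chi$. The requirement $\alpha\ge48\varepsilon\chi$ can therefore always be met by forcing finitely many modes, and their amplitudes may be arbitrarily small. The constant $q$ depends on these amplitudes, but not on $n$.

Consequently, Corollary~\ref{cor:rates} applies to (i) and (ii). In case (iii), Theorems~\ref{thm:A} and~\ref{thm:decay} apply for every fixed $E$.

\section{Conclusions}

We constructed Gramians for stochastic quadratic systems that exist at any energy level allowed by \eqref{A2}. With them, the error bound of \cite{R18} extends to strongly forced systems of Navier--Stokes type. When additive Wiener noise acts on enough modes and the control is bounded, the error in the law of the output path grows at most linearly in time. For parabolic problems, the HSVs decay faster than any power, uniformly in the discretization.

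The constants are large, and we have not addressed the efficient computation of the Gramians. Theorem~\ref{thm:B} is not uniform in $T$, and it does not cover noise on only a few modes. Three-dimensional flows are not treated.

\appendix
\section{Supporting lemmas}

\begin{lem}\label{lem:ito}
Let $dz=a\,dt+\sum_ib_i\,d\tilde M_i$, where $\tilde M=(M,L)$, $a$ is adapted and locally integrable, and the $b_i$ are predictable and locally bounded. For $U\ge0$, the process
\[
\|z(t)\|_U^2-\int_0^t\Big(2z^TUa+\sum_i\|b_i\|_U^2\Big)ds
\]
is a local martingale.
\end{lem}

\begin{proof}
This follows from It\^o's product rule, since $[\tilde M_i,\tilde M_j]_t-\delta_{ij}t$ is a martingale.
\end{proof}

\begin{lem}\label{lem:CS}
Let $Z,U_l>0$ and $Z\ge\sum_lT_lU_lT_l^T$. Then $\|\sum_lT_la_l\|^2_{Z^{-1}}\le\sum_l\|a_l\|^2_{U_l^{-1}}$ for all vectors $a_l$.
\end{lem}

\begin{proof}
For every $z$, the Cauchy--Schwarz inequality gives $z^T\sum_lT_la_l\le\|z\|_Z(\sum_l\|a_l\|^2_{U_l^{-1}})^{1/2}$.
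\end{proof}

\begin{lem}\label{lem:schatten}
Let $U,U_l,V\ge0$, let $a,b\ge0$, and let $T$ be a matrix. The functional $[\cdot]_a$ is monotone, and
\begin{gather*}
[TUT^T]_a\le\|T\|^2[U]_a,\qquad[U\otimes U]_a=[U]_a^2,\qquad[V^{1/2}UV^{1/2}]_{a+b}\le[U]_a[V]_b,\\
\Big[\sum_lU_l\Big]_a^{1/(1+a)}\le\sum_l[U_l]_a^{1/(1+a)} .
\end{gather*}
\end{lem}

\begin{proof}
These are standard properties of the Schatten quasinorm with exponent $1/a$, see \cite[Chapters III and IV]{bhatia1}. The third is H\"older's inequality. The last holds with the power $\min(1,1/a)$, by the triangle inequality or by Rotfel'd's inequality. It then holds with every smaller positive power.
\end{proof}

\begin{lem}\label{lem:mean}
The geometric mean $R=P\#W=P^{1/2}(P^{-1/2}WP^{-1/2})^{1/2}P^{1/2}$ is monotone in $P,W>0$. For all $z$, $S>0$ and $a\ge0$,
\[
\|z\|^2_{R^{-1}}\le\|z\|_{P^{-1}}\|z\|_{W^{-1}},\qquad[S^{1/4}RS^{1/4}]_a^2\le[P]_a\,[S^{1/2}WS^{1/2}]_a .
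\]
\end{lem}

\begin{proof}
For monotonicity see \cite[Chapter 4]{bhatia2}. From $RP^{-1}R=W$ we get $R=P^{1/2}OW^{1/2}$ with $O$ orthogonal. This gives the first inequality. The matrix $S^{1/4}RS^{1/4}$ has the same eigenvalues as $P^{1/2}O\,W^{1/2}S^{1/2}$. The second inequality follows from Weyl's majorant theorem and H\"older's inequality for Schatten quasinorms \cite{bhatia1}.
\end{proof}

\begin{lem}\label{lem:refl}
For locally integrable $f$, the function $\cR[f]$ is nonnegative and absolutely continuous. Almost everywhere, $\cR[f]'=f1_{\{\cR[f]>0\}}\ge f$.
\end{lem}

\begin{proof}
Let $\Phi(t)=\int_0^tf$. Then $\cR[f](t)=\Phi(t)-\min_{s\le t}\Phi(s)$. The running minimum is absolutely continuous and nonincreasing, and it is locally constant where $\cR[f]>0$. An absolutely continuous function has derivative zero almost everywhere on its zero set.
\end{proof}

\end{document}
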